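# A decidability threshold for inverse optimization in deterministic dynamic programs with geometric data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse of an infinite-horizon dynamic program seeks the nearest costs, in a weighted absolute sum metric, under which a given policy is optimal. We study when this countably infinite linear program can be solved exactly. Consider finite deterministic dynamic programs with rational data, discount factor $\lambda$, time-invariant transitions and policy, period-$n$ costs $c+\theta^nc'$, and weights $\rho^nw$. For fixed rates, we solve the inverse problem exactly in polynomial time if $\rho>\lambda$, and we compute its exact value if $\rho=\lambda$. In both cases one can decide whether some optimal solution leaves a specified first-period cost unchanged. If $\rho<\lambda$ and $\theta=\lambda$, this question is undecidable, even on one fixed network. With random transitions, optimal first-period costs cannot even be approximated when $\theta\ge\lambda$ and $\theta>\rho$. The forward problem is polynomially solvable in all these cases.

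**Keywords:** inverse optimization; countably infinite linear programs; non-stationary Markov decision processes; undecidability

## 1 Introduction

An infinite-horizon Markov decision process (MDP) whose data vary over time can be written as a linear program (LP) with countably many variables and constraints [9]. When its transitions are deterministic, it is a dynamic program, that is, a shortest path problem on an infinite staged network [16].

The inverse problem starts from a policy and asks for the least change in costs that makes this policy optimal. In finite dimensions, Ahuja and Orlin [2] showed that tractability is inherited: if a problem is polynomially solvable for every linear cost, then so is its inverse in the absolute sum metric. Ghate [8] formulated the inverse problem for countably infinite LPs and for non-stationary MDPs. Under duality and compactness hypotheses, he proved that finite truncations converge in value, and in solution along subsequences. Nourollahi and Ghate [13] treated minimum cost flows on infinite networks; see also the survey [3]. These methods are asymptotic, and they leave the weights in the metric to the decision-maker. We ask whether the infinite inverse problem can be solved exactly when the forward problem can.

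The answer depends on the weights. We consider deterministic dynamic programs with rational data and discount factor $\lambda$. The transitions and the policy are time-invariant, the costs $c+\theta^nc'$ approach a limit geometrically, and the weights are $\rho^nw$. The three rates are fixed. The forward problem is then polynomially solvable. Theorem 3.1 shows that the inverse problem is also polynomially solvable if $\rho>\lambda$, and that its exact value is computable if $\rho=\lambda$. If $\rho<\lambda$ and $\theta=\lambda$, no algorithm can decide whether a given first-period cost needs to be changed at all. Thus, for $\theta=\lambda$, this question is decidable exactly when the weights decay no faster than the discounting.

Two further results concern approximation. For deterministic transitions and arbitrary bounded costs, we show that every optimal solution of a truncation is geometrically close, in each fixed period, to an optimal solution of the infinite problem (Theorem 4.2). For random transitions with $\theta\ge\lambda$ and $\theta>\rho$, no algorithm approximates optimal first-period costs (Theorem 7.1). Hence the method of [8] has no general stopping rule that guarantees an accurate solution.

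The closest exact result is due to Orlin [14], who solved time-invariant dynamic network flow problems in polynomial time under the average cost criterion. Our problem has two scales, because potentials shrink like $\lambda^n$ while flows scale like $(\rho/\lambda)^n$. Its steady states solve a complementarity problem, as do the invariant capital stocks of Hansen and Koopmans [10]. We obtain them by combining a sign-preserving change of variables with an argument of Cottle et al. [4]. For undecidability, we borrow the ideas of evaluating circuits by LPs [5] and of storing words in the digits of real numbers [18]. Simulations of the latter kind multiply stored numbers by constants, which difference constraints cannot do. We instead write digits at one rate of decay and read them at another.

## 2 Review of inverse optimization in non-stationary MDPs

We recall the formulation in Section 5 of [8]. We write $x^+\triangleq\max(x,0)$, and $[x]_\delta$ for the point of $[-\delta,\delta]$ nearest to $x$.

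Let $\mathcal S$ be a set of $S$ states, let $\mathcal A$ be a finite set of actions, and let $J\triangleq\mathcal S\times\mathcal A$. The state of a pair $j\in J$ is denoted by $s_j$. In period $n=1,2,\ldots$, pair $j$ has transition probabilities $p_n(\cdot|j)$ and cost $c_n(j)$, where $|c_n(j)|\le\bar c$ and $\bar c>0$. The discount factor is $\lambda\in(0,1)$. A deterministic Markovian policy is given, and the pairs it prescribes in period $n$ are called *basic*. The weights $w_n(j)$ are positive and have a finite sum $\Omega$. Put $\bar y\triangleq\bar c/(1-\lambda)$ and
$$t_n(j)\triangleq y_n(s_j)-\lambda\sum_{s\in\mathcal S}p_n(s|j)\,y_{n+1}(s).$$
The inverse problem is
$$(\mathrm{INV})\qquad R=\min\ \sum_{n=1}^\infty\sum_{j\in J}w_n(j)\,|c_n(j)-d_n(j)| \tag{1}$$
$$t_n(j)\le d_n(j),\ \text{ with equality if } j \text{ is basic in period } n, \tag{2}$$
$$|d_n(j)|\le\bar c,\qquad |y_n(s)|\le\bar y. \tag{3}$$
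The constraints say that the policy is optimal for the costs $d$ and has costs-to-go $y$. The bound on $y$ holds automatically for any bounded $y$ that satisfies the other constraints. Zero is feasible, so an optimal solution exists by compactness.

The truncation $(\mathrm{INV}^N)$ keeps the terms and constraints of periods $1,\ldots,N$, and has value $R_N$. In [8], the terminal vector $y_{N+1}$ is free in $[-\bar y,\bar y]^S$. We also allow it to be fixed at any point of this cube for which the truncation is feasible.

Given $y$, the best choice of $d_n(j)$ is $t_n(j)$ for a basic pair and $\max(t_n(j),c_n(j))$ otherwise. So (INV) minimizes $\sum_{n,j}\phi_{n,j}(t_n(j))$ over bounded $y$, where
$$\phi_{n,j}(t)\triangleq\begin{cases}w_n(j)\,|t-c_n(j)|&\text{if } j \text{ is basic and } |t|\le\bar c,\\ w_n(j)\,(t-c_n(j))^+&\text{if } j \text{ is non-basic and } t\le\bar c,\\ +\infty&\text{otherwise.}\end{cases} \tag{4}$$

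An instance is *deterministic* if each pair $j$ leads to a single state $f_n(j)$. We then view $(n,j)$ as an arc from node $(n,s_j)$ to node $(n+1,f_n(j))$. Define *potentials*, *tensions*, and arc costs by
$$u_n\triangleq\lambda^ny_n,\qquad \tau_n(j)\triangleq u_n(s_j)-u_{n+1}(f_n(j))=\lambda^nt_n(j),\qquad g_{n,j}(\tau)\triangleq\phi_{n,j}(\lambda^{-n}\tau).$$
A *flow* $\zeta$ assigns a real number to each arc. It is *conserved* in a period if outflow equals inflow at every node of that period. Nodes of period 1 have no inflow.

We write $\partial g$ and $g^*$ for the subdifferential and the conjugate of a convex function $g$. We use flow decomposition and integrality of minimum cost flows [1]. We also use the following facts on encoding size [17, Chapters 6 and 10].

**F1.** A solvable finite system of weak and strict rational linear inequalities has a solution whose size is polynomial in the number of unknowns and the largest size of a row. The number of rows does not matter. Vertices and optimal values of LPs obey similar bounds.

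**F2.** A rational number with denominator at most $q$ can be recovered in polynomial time from any approximation with error less than $1/(2q^2)$.

## 3 Geometric instances and the main result

Fix rational rates $\lambda,\rho,\theta\in(0,1)$. An instance is *geometric* if its data are rational, the data of the first $K\ge0$ periods are listed explicitly, and for $n>K$ the transitions and the policy are time-invariant and
$$c_n(j)=c(j)+\theta^nc'(j),\qquad w_n(j)=\rho^nw(j). \tag{5}$$
Polynomial bounds refer to the size of this description and may depend on the rates.

The forward problem is solved in polynomial time by the method of Feinberg and Shwartz [6]. Let $V$ be the optimal value function for costs $c$ and discount factor $\lambda$. Keep only the actions that are optimal in this problem, and let $V'$ be the optimal value function for costs $c'$ and discount factor $\lambda\theta$. Then $V+\theta^nV'$ satisfies Bellman's equations for all $n$ beyond a polynomial bound. Backward induction handles the earlier periods.

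The *retention question* asks, for a given pair $j$, whether (INV) has an optimal solution with $d_1(j)=c_1(j)$. Let $R'$ be the optimal value after $w_1(j)$ is increased by one. Since optima are attained,
$$\text{the answer to the retention question is yes}\iff R'=R. \tag{6}$$

**Theorem 3.1. Decidability threshold:** *Consider deterministic geometric instances with fixed rates.*

1. *Suppose $\rho>\lambda$. Then $R$ is rational, and one can compute $R$ and answer the retention question in polynomial time. The first $m$ periods of the optimal solution with greatest $y$ can be computed exactly in time polynomial in $m$ and the size of the instance.*

2. *Suppose $\rho=\lambda$. Then $R$ is rational and can be computed exactly, and the retention question is decidable.*

3. *Suppose $\rho<\lambda$ and $\theta=\lambda$. Then the retention question is undecidable. This holds for a family of instances with $K=0$ and two actions in which all data other than $c$ are fixed.*

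By (6), in the third case one cannot even decide whether two instances have the same optimal value. For $\rho<\lambda$, we leave open the cases $\theta\ne\lambda$ and $c'=0$.

## 4 Solution convergence under deterministic transitions

In this section the instance is deterministic but need not be geometric. The first lemma is a standard exchange property of convex functions of tensions; see [12].

**Lemma 4.1.** *Suppose $h(x)$ and $x-h(x)$ are non-decreasing. Given potentials $u,u'$, define $\tilde u=u'+h(u-u')$ and $\hat u=u-h(u-u')$ node by node. Then $g(\tilde\tau)+g(\hat\tau)\le g(\tau)+g(\tau')$ on every arc.*

*Proof.* The tensions $\tilde\tau$ and $\hat\tau$ lie between $\tau$ and $\tau'$, and their sum is $\tau+\tau'$. The claim follows by convexity. ∎

Taking $h(x)=x^+$ shows that the optimal vectors $y$ are closed under componentwise maximum. By compactness, (INV) and $(\mathrm{INV}^N)$ each have a greatest optimal $y$.

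**Theorem 4.2. Solution and value error:** *Suppose the instance is deterministic. For every optimal solution of either (INV) or $(\mathrm{INV}^N)$, the other problem has an optimal solution such that, for $n\le N$, the two differ by at most $2\bar y\lambda^{N+1-n}$ in each $y_n(s)$ and by at most $4\bar y\lambda^{N+1-n}$ in each $d_n(j)$. Consequently,*
$$|R-R_N|\le4\bar y\sum_{n,j}w_n(j)\,\lambda^{(N+1-n)^+}. \tag{7}$$

*Proof.* Let $u$ be optimal for (INV) and $u'$ for $(\mathrm{INV}^N)$. Put $\delta=2\bar y\lambda^{N+1}$, and apply Lemma 4.1 in periods $1,\ldots,N+1$ with $h(x)=[x]_\delta$. In period $N+1$ we have $|u-u'|\le\delta$, so $\tilde u=u$ and $\hat u=u'$ there. Extend $\tilde u$ by $u$ to later periods.

The sum of the two objective values does not increase when $(u,u')$ is replaced by $(\tilde u,\hat u)$. Hence $\tilde u$ is optimal for (INV), and $\hat u$ is optimal for $(\mathrm{INV}^N)$. The bounds on $y$ follow from $|\tilde u-u'|\le\delta$ and $|\hat u-u|\le\delta$. The bounds on $d$ follow because $d_n(j)$ is a 1-Lipschitz function of $t_n(j)$. For (7), we also use $|c_n(j)-d_n(j)|\le2\bar c\le4\bar y$ when $n>N$. ∎

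## 5 Exact solution algorithms

In this section the instance is deterministic and geometric, and $r\triangleq\rho/\lambda\ge1$. For $n>K$, write $f(j)$ for the successor of $j$. Let $\phi_j(t;\epsilon)$ be the function (4) with weight $w(j)$ and cost $c(j)+\epsilon c'(j)$. Then
$$\phi_{n,j}(t)=\rho^n\phi_j(t;\theta^n),\qquad \partial g_{n,j}(\lambda^nt)=r^n\,\partial\phi_j(t;\theta^n). \tag{8}$$
Define matrices $C$ and $A_\mu$ by $(Cy)_j=y(f(j))$ and $(A_\mu y)_j=y(s_j)-\mu y(f(j))$. For $n>K$, conservation in period $n+1$ reads $A_0^T\zeta_{n+1}=C^T\zeta_n$.

### 5.1 A reference solution for the tail

**Lemma 5.1. Steady states:** *Let $\mu,\kappa\in(0,1)$, and let $\psi_j$, $j\in J$, be proper polyhedral convex functions on $\Re$. Suppose that some $y$ makes all $\psi_j((A_\mu y)_j)$ finite, and that some $z$ with $A_\kappa^Tz=0$ makes all $\psi_j^*(z_j)$ finite. Then there are $y,z$ with $A_\kappa^Tz=0$ and $z_j\in\partial\psi_j((A_\mu y)_j)$ for all $j$.*

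*Proof.* Minimize $\sum_j\big(\psi_j(t_j)+\psi_j^*(z_j)-t_jz_j\big)$ subject to $t=A_\mu y$ and $A_\kappa^Tz=0$. This function is non-negative, and it is quadratic on each of finitely many polyhedra that make up its domain. A quadratic that is bounded below on a non-empty polyhedron attains its minimum [7]. So there is a minimizer $(y,z)$.

Optimality in $y$ gives $\tilde z_j\in\partial\psi_j(t_j)$ with $A_\mu^T(\tilde z-z)=0$. Optimality in $z$ gives $\tilde t_j\in\partial\psi_j^*(z_j)$ with $t-\tilde t=A_\kappa x$ for some $x$. Monotonicity of $\partial\psi_j$ gives $(\tilde z_j-z_j)(t_j-\tilde t_j)\ge0$.

Let $h(\xi)=\operatorname{sgn}(\xi)|\xi|^{p}$, where $p=\log\mu/\log\kappa>0$. This function is strictly increasing, and $h(\kappa\xi)=\mu h(\xi)$. Therefore
$$(A_\mu h(x))_j=h(x(s_j))-h(\kappa x(f(j)))$$
has the same sign as $(A_\kappa x)_j=t_j-\tilde t_j$. The numbers $(\tilde z_j-z_j)(A_\mu h(x))_j$ are thus non-negative, and their sum is zero. So for each $j$, either $\tilde z_j=z_j$ or $\tilde t_j=t_j$. In both cases $z_j\in\partial\psi_j(t_j)$. ∎

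**Lemma 5.2.** *One can compute an integer $N_0>K$ and rational vectors $y^0,y^1,z^0,z^1$ with the following property. For $n\ge N_0$, put*
$$y^\circ_n=y^0+\theta^ny^1,\qquad \zeta^\circ_n=\begin{cases}r^nz^0&\text{if }\rho>\lambda,\\ z^0+nz^1&\text{if }\rho=\lambda,\end{cases}$$
*and let $t^\circ,u^\circ,\tau^\circ$ correspond to $y^\circ$. Then $\zeta^\circ$ is conserved in all periods after $N_0$, and $\zeta^\circ_n(j)\in\partial g_{n,j}(\tau^\circ_n(j))$ for $n\ge N_0$. If $\rho>\lambda$, the vectors can be chosen of polynomial size and $N_0$ polynomially bounded.*

*Proof.* Fix $\kappa\in(0,1)$. Apply Lemma 5.1 with $\mu=\lambda$ to the functions $\phi_j(\cdot\,;0)$. Its hypotheses hold at $y=0$ and $z=0$. We obtain $y^0$ and $\bar z$. Put $t=A_\lambda y^0$ and
$$\psi_j(h)=\lim_{\epsilon\downarrow0}\frac{\phi_j(t_j+\epsilon h;\epsilon)-\phi_j(t_j;0)}{\epsilon}.$$
The function (4) is a penalty plus the indicator of an interval. So $\psi_j(h)$ is the directional derivative of the penalty in direction $h-c'(j)$, plus that of the indicator in direction $h$. It is polyhedral, convex, and finite at $0$. Since $\bar z_j\in\partial\phi_j(t_j;0)$, the function $\psi_j(h)-\bar z_jh$ is bounded below, so $\psi_j^*(\bar z_j)$ is finite. Also, for $h$ in the domain of $\psi_j$, we have $\partial\psi_j(h)=\partial\phi_j(t_j+\epsilon h;\epsilon)$ for small $\epsilon>0$.

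Apply Lemma 5.1 to the $\psi_j$ with $\mu=\lambda\theta$. We obtain $y^1$ and $z$ such that, for all small $\epsilon>0$,
$$A_\kappa^Tz=0,\qquad z_j\in Z_j\triangleq\partial\phi_j(t_j(\epsilon);\epsilon),\qquad\text{where } t(\epsilon)\triangleq A_\lambda y^0+\epsilon A_{\lambda\theta}y^1. \tag{9}$$
Note that $t(\theta^n)=t^\circ_n$. The interval $Z_j$ is determined by the signs of the coefficients of the affine functions
$$t_j(\epsilon)-c(j)-\epsilon c'(j),\qquad t_j(\epsilon)-\bar c,\qquad t_j(\epsilon)+\bar c. \tag{10}$$
Call the list of these signs the *type* of $(y^0,y^1)$. We always take $N_0$ so large that each function in (10) has constant sign on $(0,\theta^{N_0}]$.

Suppose $\rho>\lambda$, and take $\kappa=1/r$. For a fixed type, the conditions on $(y^0,y^1,z)$ are linear. By F1 they have a solution of polynomial size, and then a polynomially bounded $N_0$ suffices. Set $z^0=z$. The claim follows from (8) and (9).

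Suppose $\rho=\lambda$. We let $\kappa$ increase to one, in the spirit of Kohlberg [11]. Each $Z_j$ has a finite endpoint, and $A_\kappa$ has rank $S$ because its basic rows form a nonsingular matrix. So we may take $z$ in (9) to be a basic solution: $S$ of its coordinates index a nonsingular submatrix of $A_\kappa^T$, and the others lie at endpoints of the $Z_j$. The same type, basis, and endpoints occur along some sequence $\kappa\uparrow1$. Fix a rational pair $(y^0,y^1)$ of this type.

Along the sequence, $z$ is a rational function of $\kappa$ with rational coefficients. View the basis columns as edges $\{s_j,f(j)\}$. Nonsingularity forces each connected component to have as many edges as vertices, and hence exactly one cycle. The determinant of the corresponding block is $\pm\kappa^a(\kappa^{k}-\kappa^{l})$, where $k\ne l$ count the arcs of the cycle in its two directions. This has a simple zero at $\kappa=1$. Cramer's rule in each block gives
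$$z=\frac{z^1}{1-\kappa}+z^0+O(1-\kappa).$$
Since $A_\kappa=A_1+(1-\kappa)C$, we get $A_1^Tz^1=0$ and $A_1^Tz^0+C^Tz^1=0$. These equations say that $z^0+nz^1$ is conserved. If $z^1_j\ne0$, then $Z_j$ is unbounded in the direction of $z_j^1$. If $z^1_j=0$, then $z^0_j\in Z_j$. Hence $z^0_j+nz^1_j\in Z_j$ for large $n$.

In both cases the required conditions can be checked for given rational vectors and a given $N_0$. So a solution can be found by enumeration. ∎

Since $y^\circ$ is bounded and feasible from period $N_0$ onward, $|y_n^\circ(s)|\le\bar y$. Consider $(\mathrm{INV}^N)$ with $y_{N+1}$ fixed at $y^\circ_{N+1}$. When this problem is feasible, finite LP duality gives
$$R_N=\max\Big\{-\sum_{n\le N}\sum_jg^*_{n,j}(\zeta_n(j))-\sum_j\zeta_N(j)\,u^\circ_{N+1}(f(j))\Big\}, \tag{11}$$
where $\zeta$ ranges over flows conserved in periods $1,\ldots,N$. Given any optimal tension $\tau$, such a flow is optimal if and only if $\zeta\in\partial g(\tau)$ on every arc. Put $\zeta_n^\circ=0$ for $n<N_0$.

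**Lemma 5.3. Bounded deviation:** *There is a computable integer $F$, of polynomial size if $\rho>\lambda$, such that for all large $N$ this truncation is feasible and (11) has an optimal flow with $|\zeta-\zeta^\circ|\le F$ on every arc.*

*Proof.* Put $\delta=\bar c\lambda^{N_0}/2$. Let $\hat u_n=0$ for $n<N_0$ and $\hat u_n=[u^\circ_n]_\delta$ for $n\ge N_0$. For $n\ge N_0$, each tension $\hat\tau$ lies between $0$ and $\tau^\circ$. For $n<N_0$, it lies at least $\delta$ inside the bounds $\pm\bar c\lambda^n$. For large $N$ we have $\hat u_{N+1}=u^\circ_{N+1}$, so $\hat u$ is feasible.

Let $u$ and $\zeta$ be optimal. Write $\zeta=\zeta'+\zeta''$, where $|\zeta'_n(j)|\le\lambda^{-n}w_n(j)$ and $\zeta''$ is normal to the domain of $g$ at $\tau$. Then $\zeta''(\tau-\hat\tau)$ is non-negative on every arc, and it is at least $\delta|\zeta''|$ when $n<N_0$. Conservation gives $\sum\zeta(\tau-\hat\tau)=0$, and $|\tau-\hat\tau|\le4\bar y\lambda^n$. Hence
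$$\sum_{n<N_0}\sum_j|\zeta_n(j)|\le F_0\triangleq\Omega\,(\lambda^{-N_0}+4\bar y/\delta).$$
Let $F=\lceil F_0+\sum_j|\zeta^\circ_{N_0}(j)|\rceil$.

Restrict $\zeta-\zeta^\circ$ to the arcs of periods $N_0,\ldots,N$, and merge the nodes of period $N+1$. Apart from the merged node, only nodes of period $N_0$ are unbalanced, and their absolute imbalances sum to at most $F$. So this flow is a sum of cycles and of paths carrying at most $F$ in total, all of which agree with it in sign.

Let $\chi$ be one of the cycles. Monotonicity of $\partial g$ gives $\chi\,(\tau-\tau^\circ)\ge0$ on every arc. These products sum to zero, because $u=u^\circ$ in period $N+1$. Hence $\tau=\tau^\circ$ on the cycle, and both $\zeta$ and $\zeta^\circ$ belong to the interval $\partial g(\tau)$ there. Subtracting all the cycles from $\zeta$ therefore preserves optimality. The remaining deviation is at most $F$ on every arc. ∎

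### 5.2 Weights that decay more slowly than the discounting

Suppose $\rho>\lambda$. Let $\gamma$ be the least nonzero distance between some $z^0_j$ and one of $0,\pm w(j)$. Choose a polynomially bounded $N_1\ge N_0$ with $\gamma r^{N_1}>F$.

**Lemma 5.4.** *Every optimal solution of (INV) satisfies*
$$z^0_j\in\partial\phi_j(t_n(j);\theta^n)\qquad\text{for all } n\ge N_1,\ j\in J. \tag{12}$$

*Proof.* Take any optimal solution of the truncation in Lemma 5.3, and let $N_1\le n\le N$. The interval $\partial g_{n,j}(\tau_n(j))$ contains a point within $F$ of $r^nz^0_j$. Its finite endpoints belong to $\{0,\pm r^nw(j)\}$. If it did not contain $r^nz_j^0$, its distance from that point would be at least $\gamma r^n>F$. So (12) holds up to period $N$. Condition (12) is closed, and by Theorem 4.2 every optimal solution of (INV) is a limit of such solutions. ∎

Condition (12) confines $t_n(j)$ to an interval. Each endpoint is one of $c_n(j)$, $\pm\bar c$, $-\infty$, and the choice is determined by $z_j^0$. With $v=y-y^\circ$, the condition becomes
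$$-\ell_j^-(\epsilon_n)\le v_n(s_j)-\lambda v_{n+1}(f(j))\le\ell^+_j(\epsilon_n), \tag{13}$$
where $\epsilon_n=\theta^n$. The functions $\ell_j^\pm$ are affine, have polynomial size, and are non-negative on $[0,\theta^{N_0}]$. The left inequality may be absent when $j$ is non-basic.

For $0\le\epsilon\le\theta^{N_0}$, let $Q(\epsilon)$ be the set of vectors $v_0$ that extend to a bounded sequence $(v_n)_{n\ge0}$ satisfying (13) with $\epsilon_n=\theta^n\epsilon$. For a matrix $E$ indexed by $\mathcal S\cup\{0\}$, let
$$\mathcal P(E)\triangleq\{v\in\Re^S:\ v(s)-v(s')\le E(s,s')\text{ for all } s,s'\},\qquad\text{with } v(0)\triangleq0.$$

**Lemma 5.5.** *There are rational matrices $D^0,D^1$ and a rational $\epsilon_*>0$, all of polynomial size, such that $Q(\epsilon)=\mathcal P(D^0+\epsilon D^1)$ for $0\le\epsilon\le\epsilon_*$.*

*Proof.* Represent an inequality $x-x'\le\ell$ by an arc of length $\ell$ from $x$ to $x'$. Given $E\ge0$, form the digraph on the quantities $v_0(s)$, $\lambda v_1(s)$, and $0$ that represents (13) for $n=0$ together with $\lambda v_1\in\mathcal P(\lambda E)$. Let $T_\epsilon E$ be the matrix of shortest path lengths among the nodes $v_0(s)$ and $0$. The arcs of the basic pairs make it finite. Eliminating variables from difference inequalities amounts to taking shortest paths. So $v_0\in\mathcal P(T_\epsilon E)$ if and only if (13) holds for $n=0$ with some $v_1\in\mathcal P(E)$.

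Let $T^k_\epsilon=T_\epsilon T_{\theta\epsilon}\cdots T_{\theta^{k-1}\epsilon}$. The entries of $T^k_\epsilon E$ are distances in a digraph with $k+1$ layers. Its arcs have lengths $\lambda^n\ell_j^\pm(\theta^n\epsilon)$ for $n<k$, and its terminal arcs have lengths $\lambda^kE$. A simple path uses each arc at most once, and it uses at most $S$ terminal arcs. Therefore, in the maximum norm on entries,
$$\|T_\epsilon^kE-T^k_\epsilon E'\|\le S\lambda^k\|E-E'\|.$$
Moreover, $T^k_\epsilon0$ is concave in $\epsilon$, and it is bounded and Lipschitz uniformly in $k$.

It follows that $D(\epsilon)\triangleq\lim_kT^k_\epsilon E_k$ exists and is the same for every bounded sequence $E_k\ge0$. It is concave and Lipschitz, and $D(\epsilon)=T_\epsilon D(\theta\epsilon)$. This recursion extends any point of $\mathcal P(D(\epsilon))$ to a bounded solution of (13). Conversely, all terms of a bounded solution lie in one set $\mathcal P(E)$, so $v_0\in\mathcal P(T^k_\epsilon E)$ for every $k$. Thus $Q(\epsilon)=\mathcal P(D(\epsilon))$.

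Being concave and Lipschitz, $D$ has an expansion $D(\epsilon)=D^0+\epsilon D^1+o(\epsilon)$. Each entry of $T_\epsilon E$ is the minimum of finitely many path lengths, each affine in $(\epsilon,E)$. Comparing first-order terms in the recursion shows that, for all small $\epsilon\geq 0$,
$$0\le D^0+\epsilon D^1=T_\epsilon(D^0+\theta\epsilon D^1). \tag{14}$$

It remains to bound sizes. For each entry, fix a simple path that attains the minimum for all small $\epsilon$. Then (14) consists of linear equations in $(D^0,D^1)$, and of conditions "$\alpha+\epsilon\beta\ge0$ for small $\epsilon$" with $\alpha,\beta$ affine in $(D^0,D^1)$. For each such condition, record whether $\alpha>0$, or $\alpha=0$ and $\beta\ge0$. The result is a solvable linear system in $2(S+1)^2$ unknowns whose rows have polynomial size.

By F1, this system has a solution of polynomial size. That solution satisfies (14) on an interval $[0,\epsilon_*]$ with $\epsilon_*$ of polynomial size. Iterating (14) shows that $D^0+\epsilon D^1=D(\epsilon)$ on this interval. ∎

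*Proof of Theorem 3.1, part 1.* Choose a polynomially bounded $N\ge\max(N_1,m+1)$ with $\theta^N\le\epsilon_*$. Under (12), $\phi_{n,j}$ has slope $\rho^nz^0_j$ between $t_n^\circ(j)$ and $t_n(j)$. Since $A_{\lambda/\rho}^Tz^0=0$, the cost of the tail telescopes for bounded $y$:
$$\sum_{n\ge N}\sum_j\phi_{n,j}(t_n(j))=\sum_{n\ge N}\sum_j\phi_{n,j}(t^\circ_n(j))+\rho^N\sum_jz^0_j\,v_N(s_j). \tag{15}$$
The first term on the right is a sum of two geometric series, with ratios $\rho$ and $\rho\theta$.

Consider the finite LP that minimizes the cost of periods $1,\ldots,N-1$ plus the right side of (15), subject to $y_N-y^\circ_N\in Q(\theta^N)$. Each of its feasible points extends to a feasible solution of (INV) with the same cost. By Lemma 5.4, every optimal solution of (INV) arises in this way. By Lemma 5.5, the LP has polynomial size. Hence $R$ is rational and has polynomial size. So does the greatest optimal $y$ in periods $1,\ldots,N$, since it gives a vertex of the optimal face.

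The algorithm need not construct this LP. It solves the truncation with a free terminal vector and a horizon $N'$, and it finds the greatest optimal $y$ by maximizing the sum of its coordinates over the optimal face. Applying Theorem 4.2 in both directions shows that this vector is within $2\bar y\lambda^{N'+1-n}$ of the greatest optimal $y$ of (INV). The bound (7) also decreases geometrically in $N'$. So a polynomially bounded $N'$ allows F2 to recover $R$ and $y_1,\ldots,y_{m+1}$ exactly. These determine $d_1,\ldots,d_m$. Finally, (6) answers the retention question. ∎

### 5.3 Weights that decay at the discount rate

*Proof of Theorem 3.1, part 2.* Put $\omega=\lambda^{-n}w_n(j)$, which now takes only finitely many values. From (4),
$$g^*_{n,j}(\zeta)=\lambda^n\big(c_n(j)\,[\zeta]_\omega+\bar c\,(|\zeta|-\omega)^+\big), \tag{16}$$
with the restriction $\zeta\ge0$ on non-basic arcs. Let $M$ be a common denominator of $z^0$, $z^1$, and the numbers $\omega$. By Lemma 5.3, for large $N$ we may add the bounds $|\zeta-\zeta^\circ|\le F$ to (11). This gives a convex cost flow problem whose bounds and breakpoints are multiples of $1/M$. By integrality, we may require $\xi_n\triangleq\zeta_n-\zeta^\circ_n$ to lie in the finite set
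$$X\triangleq\big([-F,F]\cap\tfrac1M\mathbb Z\big)^J.$$

The period-$n$ terms in (11) are then $O(n\lambda^n)$ uniformly, and the terminal term is $O(N\lambda^N)$. Also $R_N\to R$ by (7). Compactness of $X^{\mathbb N}$ therefore gives
$$-R=\min\ \sum_{n=1}^\infty\sum_jg^*_{n,j}\big(\zeta^\circ_n(j)+\xi_n(j)\big), \tag{17}$$
where the minimum is over sequences in $X$ for which $\zeta^\circ+\xi$ is conserved.

Choose $N_2\ge N_0$ such that $\operatorname{sgn}(z^1_j)\,\zeta_n^\circ(j)>F+w(j)$ whenever $n\ge N_2$ and $z^1_j\ne0$. From period $N_2$ onward, the sign restrictions on $\xi_n$ and the equations linking $\xi_n$ to $\xi_{n+1}$ do not depend on $n$. By (16), the cost of period $n$ is
$$\lambda^n\Big(\alpha(\xi_n)+\theta^n\beta(\xi_n)+n\,\bar c\sum_j|z^1_j|\Big)$$
for computable functions $\alpha,\beta:X\to\mathbb Q$. The last term is independent of $\xi$ and has a rational sum.

After the states with no infinite continuation are deleted, the rest of (17) is a finite-state forward problem with costs of the form (5). The method in Section 3 computes its rational value. The retention question is again answered by (6). ∎

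## 6 Undecidability for rapidly decaying weights

Now let $\rho<\lambda$ and $\theta=\lambda$. The slopes of $g_{n,j}$ then decrease geometrically, so earlier periods take priority over later ones. We use this priority to make (INV) carry out a computation forward in time.

### 6.1 A computation with minima and maxima

Fix a one-tape Turing machine for which no algorithm that halts on all inputs separates the accepted inputs from the rejected ones [15]. In particular, acceptance is undecidable. A configuration is a word of *cells*, each a tape symbol possibly marked with a control state, surrounded by blanks $\square$. One step replaces each cell by a function $\Gamma$ of that cell and its two neighbors, where $\Gamma(\square,\square,\square)=\square$. Halted configurations do not change.

We encode a run as a sequence $\sigma_1,\sigma_2,\ldots$ of cells and four additional symbols $\#,\flat,*,\bot$. Suppose that the initial configuration followed by $\#\flat$ has length $M$. Place this word in positions $M,\ldots,2M-1$, and place $\bot$ in the earlier positions. At step $m$, a scanner reads $\sigma_m$ and writes $\sigma_{2m}\sigma_{2m+1}$. Its memory $q_m$ is a pair of cells $(a,b)$, initially $(\square,\square)$, and it follows these rules.

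| Symbol read | Symbols written | New memory |
|---|---|---|
| cell $x$ | $\Gamma(a,b,x)\ *$ | $(b,x)$ |
| $\#$ | $\Gamma(a,b,\square)\ \Gamma(b,\square,\square)$ | $(\square,\square)$ |
| $\flat$ | $\#\ \flat$ | unchanged |
| $*$ | $*\ *$ | unchanged |
| $\bot$ | nothing | unchanged |

By induction, deleting the symbols $*$ from positions $2^iM,\ldots,2^{i+1}M-1$ leaves the configuration after $i$ steps, followed by $\#\flat$. So the machine accepts if and only if some $\sigma_m$ is an accepting cell, and likewise for rejection.

Let $B\ge5$ be rational, and put $e_m\triangleq B^{-m}$. A *constant* is an expression $\gamma B^{-m}+\gamma'B^{-2m}$ with rational $\gamma,\gamma'$. We consider a circuit that is repeated in rounds $m=1,2,\ldots$. Each gate equals $\max(a,b)$ or $\min(a,b)$. Each operand $a,b$ is a constant plus either zero, an input, or an earlier gate of the same round. The inputs of round $m+1$ are copies of distinct gates of round $m$. The *signal* of a statement is $e_m/4$ if the statement is true, and $-e_m/4$ if it is false.

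**Lemma 6.1.** *There is such a circuit with gates $H_m$ and $\bar H_m$ that signal "$\sigma_m$ is accepting" and "$\sigma_m$ is not rejecting." The numbers $k$ of inputs and $G$ of gates do not depend on $B$. The input word of the machine affects only the inputs of round 1, which are computable rationals. All values in round $m$ lie in $[-Be_m,Be_m]$.*

*Proof.* For each symbol $\sigma$, there is an input
$$U_m^\sigma=\sum\{B^{-i}:\ m\le i<2\max(m,M),\ \sigma_i=\sigma\}.$$
For each memory value $q$, there is an input $P^q_m$ that is at least $e_m/4$ if $q_m=q$, and at most $-e_m/4$ otherwise. Initially $P_1^q=\pm e_1/4$.

Write $e=e_m$, and note that $\sum_{i>m}B^{-i}\le e/4$. Hence $[U_m^\sigma-e/2]_{e/4}$ signals $\sigma_m=\sigma$, and $[P_m^q]_{e/4}$ signals $q_m=q$. On signals, minimum is conjunction and maximum is disjunction. So a fixed number of gates produces the signal of any statement about $(q_m,\sigma_m)$. This gives $H_m$, $\bar H_m$, and $P^q_{m+1}$. It also gives a signal $X^\sigma$ for $\sigma_m\ne\sigma$, and signals $W_0^\sigma,W_1^\sigma$ for step $m$ writing $\sigma$ in positions $2m$ and $2m+1$. Now put
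$$V=\max\big(U_m^\sigma-e,\ \min(U_m^\sigma,X^\sigma)\big),$$
$$V'=\max\big(V,\ \min(V+B^{-2m},W_0^\sigma)\big),$$
$$U_{m+1}^\sigma=\max\big(V',\ \min(V'+B^{-2m-1},W_1^\sigma)\big).$$
Every sum of distinct powers $B^{-i}$ with $i>m$ lies in $[0,e/4]$. So the first line removes the digit in position $m$, and the other two lines add the digits that are written. The bound on the values is immediate. ∎

### 6.2 The circuit as a minimization problem

Choose $L\ge2$ so large that
$$B\triangleq\lambda^{-L}\ge5,\qquad \eta\triangleq(\rho/\lambda)^L\le\frac{3^{-G}}{4(k+1)}. \tag{18}$$
This is where we use $\rho<\lambda$. Treat the inputs and gates of all rounds as free variables. Let $\Psi_1$ be the sum over $m\ge1$ of $\eta^m$ times the following terms.

- If the $i$th gate is $x=\max(a,b)$, the term $3^{-i}\big((x+Be_m)^++2(a-x)^++2(b-x)^+\big)$.
- If the $i$th gate is $x=\min(a,b)$, the term $3^{-i}\big((Be_m-x)^++2(x-a)^++2(x-b)^+\big)$.
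- For each input $x$, the term $|x-\bar xe_m|$, where $\bar xe_1$ is the prescribed value of this input in round 1.
- For each input $x'$ of round $m+1$, copied from gate $x$ of round $m$, the term $|x-x'|$. We call this term a *link* from $x$ to $x'$.

**Lemma 6.2.** *Among bounded assignments, $\Psi_1$ is minimized uniquely by the values computed by the circuit.*

*Proof.* Define the *local error* of a gate as its distance from the maximum or minimum of its operands. The local error of an input is its distance from the gate it copies, or from its prescribed value in round 1. A variable differs from its correct value by at most the sum of the local errors of itself and its ancestors in the circuit.

The term of a maximum gate is at least
$$3^{-i}\big(Be_m+\max(a,b)+|x-\max(a,b)|\big),$$
with equality at the correct values. The symmetric bound holds for a minimum gate. So, relative to the correct assignment, a gate term changes by at least $3^{-i}\eta^m$ times its own local error minus $3^{-i}\eta^m$ times the sum of the local errors of its ancestors. Each link, and each input term of round 1, equals its weight times a local error. An input term of round $m\ge2$ decreases by at most $\eta^m$ times the sum of the local errors of that input and its ancestors.

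We add these bounds and collect the coefficient of each local error. The rounds after $m$ subtract at most $\eta^m\beta$ from any one coefficient, where
$$\beta=\frac{(k+1/2)\,\eta}{1-\eta}<\frac{3^{-G}}2.$$
The coefficient for gate $i$ of round $m$ is at least $\eta^m(3^{-i}-\sum_{l>i}3^{-l}-\beta)>0$. For an input of round 1 it is at least $\eta(1/2-\beta)>0$. For an input of round $m+1$ it is at least $\eta^m(1-\beta)>0$. All series converge absolutely, so any nonzero local error makes $\Psi_1$ larger. ∎

We next carry the outcome back to the first round. Add variables $v_m,v_m'$ and the terms
$$\Psi_2=\sum_m\eta^m\Big((H_m-v_m)^++(v_m-v'_m)^++|v_m-v'_{m+1}|+v_m^++(Be_m-v_m)^+\Big). \tag{19}$$
The third term is again a link. We have $\Psi_2\ge\sum_m\eta^mBe_m$, with equality if and only if
$$H_m\le v_m\le v_m',\qquad v'_{m+1}=v_m,\qquad 0\le v_m\le Be_m\qquad\text{for all } m. \tag{20}$$
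Finally, let $\Psi_3$ be the sum of $\eta^m\big(|x+Be_m|+(Be_m-x)^+\big)$ over the variables $x$ that start no link. Each such term is minimized exactly when $|x|\le Be_m$.

All three functions are minimized at once by the correct circuit values together with
$$v_m=\sup_{i\ge m}H_i^+,\qquad v_1'=v_1,\qquad v'_{m+1}=v_m. \tag{21}$$
Hence every minimizer of $\Psi\triangleq\Psi_1+\Psi_2+\Psi_3$ has the correct circuit values and satisfies (20). If the machine accepts, then every minimizer has $v_1\ge v_m\ge H_m>0$ for some $m$. If it does not accept, then the minimizer (21) has $v_1=0$.

### 6.3 The dynamic program

*Proof of Theorem 3.1, part 3.* Call a term $\omega\eta^m(x-x'-\gamma_m)^+$ a *hinge* if $\omega>0$ is rational, $\gamma_m$ is a constant, and each of $x,x'$ is zero or a variable of round $m$. Each input term is a sum of two hinges. So $\Psi$ consists of hinges, links, and one term $\eta^m|x+Be_m|$ for each variable that starts no link.

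Each state will have a phase modulo $L$, and every action will raise the phase by one. The network then has $L$ disconnected parts, and (INV) splits into $L$ independent problems, each with an optimal solution. We need only study the part in which phase 0 occurs in the periods $L(m-1)+2$, for $m\ge1$.

Call $\lambda^nc_n(j)$ the *target* of an arc, and $\lambda^{-n}w_n(j)$ its *slope*. For a pair used in the periods $n=Lm+n_0$, these equal
$$\lambda^{n_0}c(j)B^{-m}+\lambda^{2n_0}c'(j)B^{-2m}\qquad\text{and}\qquad(\rho/\lambda)^{n_0}w(j)\,\eta^m.$$
So we can prescribe any constant as a target, and any positive rational multiple of $\eta^m$ as a slope. We use the following states and actions.

1. There is a *ground* state in each phase, which represents the number zero. Its basic action leads to the next ground state. This action has target zero, and its slope exceeds the sum of the other slopes prescribed in its phase.
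2. Each variable has a state of phase 0.
3. A link from $x$ to $x'$ is a path of $L$ basic actions from the state of $x$ to the state of $x'$, through new states. Each action has target zero and slope $\eta^m$.
4. A variable that starts no link has a basic action to ground, with target $-Be_m$ and slope $\eta^m$.
5. A hinge $\omega\eta^m(x-x'-\gamma_m)^+$ has a new state of phase $L-1$. Its basic action leads to the state of $x$, with target zero and slope $2\omega\eta^m$. Its non-basic action leads to the state of $x'$, with target $\gamma_m$ and slope $\omega\eta^m$.

First ignore the bounds involving $\bar c$, and minimize over all bounded $y$. Subtracting the ground value from all values of $y$ in each period changes every tension by the tension of the ground arc. By the choice of slope in item 1, this strictly lowers the cost unless all ground tensions vanish. If they vanish, boundedness forces $y=0$ at all ground states. So we may restrict attention to this case.

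Next minimize over the new states. The path in item 3 has least cost $\eta^m|x-x'|$. The path states in period 1 have no incoming arcs, so their least cost is zero. A state in item 5 with potential $u$ has cost
$$2\omega\eta^m|u-x|+\omega\eta^m(u-x'-\gamma_m)^+.$$
This is minimized only at $u=x$, where it equals the hinge. What remains is exactly the problem of minimizing $\Psi$.

In the minimizer (21), all variables of round $m$ lie in $[-Be_m,Be_m]$. The corresponding $y$, and all costs, are therefore bounded independently of the input word. Fix $\bar c$ so large that all costs, and all $t_n(j)$ of this minimizer, lie in $[-\bar c,\bar c]$. The optimal solutions of the part under study are then exactly the minimizers above that respect the bounds, and they include (21).

Give each state that has only one action a non-basic copy of that action, with cost $\bar c$ and $w(j)=1$. This affects neither feasibility nor cost.

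Let $j$ be the non-basic pair of the hinge $v_m^+$. Then $c_1(j)=0$, and every optimal solution has $d_1(j)=v_1^+/\lambda$. So the retention question for $j$ has answer yes if and only if the machine does not accept. The input word affects only the numbers $\bar x$, and hence only $c$. ∎

## 7 Application to MDPs with random transitions

Both the exact algorithms and the error bound of Theorem 4.2 depend on deterministic transitions. Note that for every $\lambda$ and $\rho$, some $\theta$ satisfies the hypothesis below.

**Theorem 7.1. Random transitions:** *Fix rational $\lambda,\rho,\theta\in(0,1)$ with $\theta\ge\lambda$ and $\theta>\rho$. There are a family of geometric instances differing only in $c$, a pair $j$, and an $\epsilon>0$ with the following properties. The retention question for $j$ is undecidable. Moreover, no algorithm returns, for every instance in the family, a number within $\epsilon$ of $d_1(j)$ for some optimal solution $d$.*

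*Proof.* Choose $L$ as in (18), with $\theta$ in place of $\lambda$. Replace the bracket in (19) by
$$(H_m-v_m)^++(v_m-\bar H_m)^++|v_m-v'_m/B|+|v_m-v'_{m+1}|+(v_m+e_m/4)^++(e_m/4-v_m)^+.$$
This is at least $e_m/2$. Equality for all $m$ requires $v_m/e_m$ to be independent of $m$, with $H_m\le v_m\le\bar H_m$. For the correct circuit values, any such sequence attains equality with $v'_m=Bv_m$. Such a sequence exists because the machine cannot both accept and reject. Thus every minimizer of $\Psi$ has $v_1=e_1/4$ if the machine accepts, and $v_1=-e_1/4$ if it rejects. If it does neither, both values occur.

We repeat Section 6.3 with potentials $u_n=\theta^ny_n$, targets $\theta^nc_n(j)$, and slopes $\theta^{-n}w_n(j)$. With $\nu=\lambda/\theta\le1$, the tension of a pair becomes
$$\theta^nt_n(j)=u_n(s_j)-\nu\sum_sp(s|j)\,u_{n+1}(s).$$
The argument for the ground states is unchanged, because transition probabilities sum to one.

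No variable both starts and ends a link. Put $\chi_x=\nu^L$ for the inputs and for $v'$, which are the ends of the links, and put $\chi_x=1$ otherwise. Represent $x$ by the potential $x/(\nu\chi_x)$.

In item 3, give the arcs slopes $\nu^{l+1}\eta^m$ for $l=0,\ldots,L-1$. If the potentials along the path are $u_0,\ldots,u_L$, its cost is $\eta^m\sum_l|\nu^{l+1}u_l-\nu^{l+2}u_{l+1}|$. The least value of this cost is again $\eta^m|x-x'|$. In item 4, divide the target by $\nu\chi_x$ and multiply the slope by $\nu\chi_x$.

In item 5, hinges now have arguments $\beta x$ with $\beta\in\{1,1/B\}$. The action for such an argument leads to the state of $x$ with probability $\beta\chi_x$, and to ground otherwise. It then subtracts exactly $\beta x$ in the tension. So (INV) again minimizes $\Psi$, and we fix $\bar c$ as before.

Let $j$ be the non-basic pair of the hinge $(v_m+e_m/4)^+$. Then $c_1(j)=-e_1/(4\theta)$, and every optimal solution has $d_1(j)=v_1/\theta$. The retention question has answer yes if and only if the machine does not accept. For $\epsilon=e_1/(8\theta)$, the sign of an $\epsilon$-approximation to $d_1(j)$ would separate the accepted inputs from the rejected ones, which is impossible. ∎

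In particular, no computable rule selects, for every instance in this family, a horizon $N$ at which the optimal solutions of $(\mathrm{INV}^N)$ have first-period costs within $\epsilon$ of optimal ones.

## References

[1] R K Ahuja, T L Magnanti, and J B Orlin. *Network flows: theory, algorithms, and applications*. Prentice Hall, Englewood Cliffs, NJ, USA, 1993.

[2] R K Ahuja and J B Orlin. Inverse optimization. *Operations Research*, 49(5):771–783, 2001.

[3] T C Y Chan, R Mahmood, and I Y Zhu. Inverse optimization: theory and applications. arXiv:2109.03920, 2021.

[4] R W Cottle, J S Pang, and V Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra and its Applications*, 114/115:231–249, 1989.

[5] D Dobkin, R J Lipton, and S Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8(2):96–97, 1979.

[6] E A Feinberg and A Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research*, 19(1):152–168, 1994.

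[7] M Frank and P Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[8] A Ghate. Inverse optimization in countably infinite linear programs. *Operations Research Letters*, 43(3):231–235, 2015.

[9] A Ghate and R L Smith. A linear programming approach to nonstationary infinite-horizon Markov decision processes. *Operations Research*, 61(2):413–425, 2013.

[10] T Hansen and T C Koopmans. On the definition and computation of a capital stock invariant under optimization. *Journal of Economic Theory*, 5(3):487–523, 1972.

[11] E Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Mathematics of Operations Research*, 5(3):366–372, 1980.

[12] K Murota. *Discrete convex analysis*. SIAM, Philadelphia, PA, USA, 2003.

[13] S Nourollahi and A Ghate. Inverse optimization in minimum cost flow problems on countably infinite networks. *Networks*, 73(3):292–305, 2019.

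[14] J B Orlin. Minimum convex cost dynamic network flows. *Mathematics of Operations Research*, 9(2):190–207, 1984.

[15] H Rogers. *Theory of recursive functions and effective computability*. McGraw-Hill, New York, NY, USA, 1967.

[16] C T Ryan and R L Smith. Dual-based methods for solving infinite-horizon nonstationary deterministic dynamic programs. *Mathematical Programming*, 187:253–285, 2021.

[17] A Schrijver. *Theory of linear and integer programming*. John Wiley and Sons, Chichester, UK, 1986.

[18] H T Siegelmann and E D Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1):132–150, 1995.
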